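# Turbo Algorithms on Constraint Systems Need Size Exponential in the Dual Distance

Claude

*Autonomous unpublished manuscript*

**Abstract:** A code can be described in many ways as a conjunction of local constraints, possibly nonlinear and with hidden variables. The turbo algorithm for constraint systems converges on all these descriptions, and we ask how much a good choice can improve its limit. Assume that any $d-1$ symbols of the transmitted word are independent and uniform (for a linear code, $d$ is the dual distance), and that symbols are erased independently with a fixed probability $\varepsilon\in(0,1)$. Take any description, fixed before transmission, whose constraint and observation tables have $s$ entries in total. We prove that the algorithm rules out even one value of one erased symbol with probability at most $Cs^4e^{-cd}$. The constants depend on $\varepsilon$ only, and the linear dependence on $d$ is optimal. Reed–Solomon codes and almost all binary linear codes of fixed rate thus need descriptions of size $2^{\Omega(n)}$ at length $n$. The proof rests on a general inequality for monotone circuits fed with words of limited independence.

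**Key-words:** turbo algorithm, constraint system, hidden variable, erasure channel, dual distance, monotone circuit

## 1 Introduction

Turbo algorithms compute on a large system by exchanging messages between its components. Their behavior is best understood for constraint systems, where components and messages are sets of allowed states. Fabre [1] showed that, for finite systems of this kind, the algorithm converges, never discards a globally feasible state, and has a limit that depends neither on the order of updates nor on the communication graph. His first application is erasure decoding. He also identified what the limit misses: a surviving state extends along trees, but may be contradicted by a cycle.

The limit does depend on how the system is written. One may add redundant constraints, merge components, or introduce hidden variables [2], and each of these operations can make more information accessible to the algorithm. This freedom has been used to improve the decoding of given codes [3], and to approach capacity with bounded complexity [4]. One may therefore hope that every good code has some description of moderate size on which turbo decoding works. Known obstructions in coding theory restrict the description. They count redundant parity checks without hidden variables [5, 6], or relate the size of linear models to their cycle structure [7].

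We prove an obstruction for all descriptions by explicit tables, chosen before transmission. At any fixed erasure probability, recovering a single erased symbol with non-negligible probability requires size $\exp(\Omega(d))$, where $d$ is the dual distance. The code and the constraints may be nonlinear, and the alphabet may grow with the length. For linear codes, this means that parity checks of logarithmic weight are necessary for turbo decoding of erasures at polynomial size, whatever the hidden variables.

Constraint propagation can be simulated by monotone circuits [8], so the closest earlier results are lower bounds for such circuits. They are known for systems of linear equations [9], and for linear span tests built from codes of large dual distance [10]. The strongest we know is $2^{\Omega(\sqrt N)}$ on $N$ inputs [11]. Circuits with unknown inputs are also studied under the name of hazard-free circuits [12]. These results concern particular functions, whereas we need a bound for every code, under random erasures of arbitrarily small fixed probability. Our inequality provides it, and gives a $2^{\Omega(N)}$ bound for an explicit function as a by-product.

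Section 2 states the results and reduces them to this inequality. As in Razborov's method [13], its proof replaces each gate by an approximator. The approximators are built for a uniform word (section 3). We then show that they remain valid for a word of limited independence (section 4). The errors of this transfer could double at each gate, and the main step is to bring them back to a fixed level.

## 2 Constraint systems and erasure decoding

**Notations.** $\Sigma$ is an alphabet of $q\ge2$ symbols, $*$ denotes an erasure, and $\Sigma_*=\Sigma\cup\{*\}$. For $x,y\in\Sigma_*^n$ we write $x\le y$ when $x$ is obtained by erasing symbols of $y$. Monotonicity refers to this order. A random word $U\in\Sigma^n$ is *$k$-wise uniform* if any $k$ of its symbols are independent and uniform. We fix $\varepsilon\in(0,1)$, and denote by $U^\varepsilon$ the word $U$ with each symbol erased independently with probability $\varepsilon$. The letters $c,C$ stand for positive constants that depend only on $\varepsilon$ and may change between occurrences.

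### 2.1 Models of a code

We use the notations of [1]. A component $\mathcal S_j$ is a finite set of states of a finite variable set $\mathcal V_j$. The composition $\wedge$ is the conjunction of constraints, and $\Pi_{\mathcal V}$ is the projection on $\mathcal V$.

Let $\mathcal S=\mathcal S_1\wedge\dots\wedge\mathcal S_N$ have visible variables $B_1,\dots,B_n$ with domain $\Sigma$, and any number of hidden variables. We call $\mathcal S$ a *model* of $U$ if every possible value of $U$ extends to a global state of $\mathcal S$. Its *size* is
$$|\mathcal S|=nq+\sum_j|\mathcal S_j|,$$
where $|\mathcal S_j|$ is the number of states of $\mathcal S_j$.

A received word $x\in\Sigma_*^n$ adds one component $\mathcal R_i$ on each $B_i$. It allows all of $\Sigma$ if $x_i=*$, and only $x_i$ otherwise. The turbo algorithm runs on a graph whose vertices are all the components, including the $\mathcal R_i$. Messages initially allow everything, and are updated by
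$$\mathcal M_{j,l}:=\Pi_{\mathcal V_j\cap\mathcal V_l}\Big[\mathcal S_j\wedge\bigwedge_{j'\in\mathbf N(j)\setminus l}\mathcal M_{j',j}\Big],\tag{1}$$
where $\mathbf N(j)$ is the set of neighbors of $j$. The reduced component $\mathcal S'_j$ is the conjunction of $\mathcal S_j$ with all its incoming messages.

A run *excludes* the value $a$ at position $i$ if, at some time, a reduced component involving $B_i$ has no state with $B_i=a$. The graph and the order of updates are arbitrary, and may depend on $x$. The model may not.

### 2.2 Simulation by a monotone circuit

A *monotone circuit* $\Gamma$ on $\Sigma_*^n$ has binary AND and OR gates. Its inputs are monotone Boolean functions of a single position, constants included. We write $|\Gamma|$ for its number of nodes. The next lemma is a form of the simulation in [8].

**Lemma 1** *Let $\mathcal S$ be a model of $U$. For every $i$ and $a$, there is a monotone circuit $\Gamma_{i,a}$ of size $O(|\mathcal S|^3)$ such that*

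1. *if some run on $x$ excludes $a$ at position $i$, then $\Gamma_{i,a}(x)=1$;*
2. *if $x\le u$ for a possible value $u$ of $U$ with $u_i=a$, then $\Gamma_{i,a}(x)=0$.*

**Proof.** Start with all $|\mathcal S|$ states, counting $q$ states for each $\mathcal R_i$. Delete the state $b$ of $\mathcal R_i$ whenever $x_i\notin\{*,b\}$. Then proceed in rounds: delete a state if, in some other component, all the states compatible with it have been deleted. A round takes $O(|\mathcal S|^2)$ monotone gates, and the process is stable after $|\mathcal S|$ rounds. Let $\Gamma_{i,a}$ indicate that the state $a$ of $\mathcal R_i$ is deleted.

The sets $\mathcal T_j$ of surviving states have equal projections on shared variables. By induction on (1), each message $\mathcal M_{j,l}$ contains $\Pi_{\mathcal V_j\cap\mathcal V_l}(\mathcal T_j)$. Hence $\mathcal S'_j\supseteq\mathcal T_j$ at all times, which gives the first point. For the second, the restrictions of a global state extending $u$ are mutually compatible, so none of them is ever deleted. □

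### 2.3 Main results

**Theorem 1** *Let $U$ and $U'$ be $k$-wise uniform words of $\Sigma^n$. Every monotone circuit $\Gamma$ satisfies*
$$\mathbb P[\Gamma(U^\varepsilon)=1]\;\le\;\mathbb P[\Gamma(U')=1]+C\,|\Gamma|\,e^{-ck}.\tag{2}$$

When $U$ and $U'$ have the same law, this is plain monotonicity. The theorem says that a small circuit behaves as if they had the same law, even when their supports are far apart. Sections 3 and 4 contain the proof.

**Theorem 2** *Let $U$ be $(d-1)$-wise uniform, let $\mathcal S$ be a model of $U$, and let $U^\varepsilon$ be received. The probability that some run of the turbo algorithm excludes some value at some erased position is at most $C|\mathcal S|^4e^{-cd}$.*

**Proof.** We may assume $d\ge3$. Fix $i$ and $a$, and set $x_i=*$ in $\Gamma_{i,a}$. This leaves a circuit on the other $n-1$ positions. There, both the law of $U$ and its law conditioned on $U_i=a$ are $(d-2)$-wise uniform. By lemma 1, the circuit is always $0$ under the second law. By theorem 1, it accepts the erased word under the first law with probability at most $C|\mathcal S|^3e^{-cd}$. Sum over the $nq\le|\mathcal S|$ pairs $(i,a)$. □

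### 2.4 Examples

A uniform word of a linear code is $(d-1)$-wise uniform, where $d$ is the minimum distance of the dual code. Recovering some erased symbol with probability at least $1/2$ thus requires $|\mathcal S|\ge c\,e^{cd}$.

**Example 1.** A Reed–Solomon code of length $n$ and rate $R$ has $d=Rn+1$. Almost all binary linear codes of fixed rate $R\in(0,1)$ have $d=\Omega(n)$, by the Gilbert–Varshamov argument. In both cases the model must have size $2^{\Omega(n)}$, although for $\varepsilon<1-R$ Gaussian elimination recovers the whole word with high probability. A Reed–Muller code of order $r$ has $d=2^{r+1}$. At rates bounded away from $0$ and $1$, its models need size at least $\exp(n^{1/2-o(1)})$.

**Example 2.** A parity check of weight $w$ can be modeled by a chain of $w$ components with at most $q^2$ states each, whose hidden variables are partial sums. The chain recovers any one symbol from the other $w-1$. With $w=d$, a model of size $O(nq^2)$ therefore recovers an erased symbol with probability at least $\varepsilon(1-\varepsilon)^{d-1}$. So the exponent in theorem 2 has the right order.

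Now take one chain for each minimal support of the dual code. There are at most $2^n$ of them, and they recover every symbol determined by the received word. Hence the bounds $2^{\Omega(n)}$ of example 1 also have the right order, when $q\le2^{O(n)}$.

**Remark.** Take the dual of a Justesen code [14], a binary linear code with $d=\Omega(n)$ and rate $R$ bounded away from $1$. Let $2n$ Boolean inputs specify which values are forbidden at which positions, and output $1$ when no codeword remains. This monotone function is computable in polynomial time, and is $0$ on every codeword. On an erased uniform word, it is $0$ with probability at most $2^{Rn}((1+\varepsilon)/2)^n$, which tends to zero for small $\varepsilon$. By theorem 1, its monotone circuits have size $2^{\Omega(n)}$.

## 3 Monotone functions of a uniform word

From now on, $\mathbb P$, $\mathbb E$ and the norms $\|\cdot\|_p$ refer to a uniform word $U$.

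### 3.1 A process on partial words

At time $0$, each position is independently *open* with probability $\varepsilon$, and *shown* otherwise. Each open position waits for an independent exponential time of mean $1$, and then becomes shown or *lost*, with probability $1/2$ each. The state $\xi_t$ records the status of every position and the symbols of those that are not lost. It is a Markov process, whose transition operators we denote by
$$K_{s,t}h=\mathbb E[h(\xi_t)\mid\xi_s].$$

A state has two readings in $\Sigma_*^n$. The lower reading $\xi_t^-$ keeps the shown symbols, and increases with $t$. The upper reading $\xi_t^+$ keeps the shown and open symbols, and decreases with $t$. Initially $\xi_0^-=U^\varepsilon$ and $\xi_0^+=U$.

We will use three times $0<t_0<t_1<t_2\le1$, depending only on $\varepsilon$. Put
$$X=\xi^-_{t_0},\qquad Y=\xi^+_{t_0}.$$
The pair $(X,Y)$ determines $\xi_{t_0}$, and every pair $x\le y$ has positive probability.

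### 3.2 Separation property

Two sets with few comparable pairs can be separated by a monotone function, up to a small error. Friedgut and Regev [15] proved a removal property of this kind for product graphs, with tower-type bounds. We need a polynomial bound, and derive it from the contraction of relative entropy studied in [16].

**Lemma 2** *There are $\kappa\in(0,1)$ and $C$, valid for all $t_0\in(0,1]$, with the following property. If $A,B\subseteq\Sigma_*^n$ and $\mathbb P[X\in A,Y\in B]=\eta$, then some monotone Boolean function $f$ satisfies*
$$\mathbb P[X\in A,f(X)=0]+\mathbb P[Y\in B,f(Y)=1]\le C\eta^\kappa .$$

**Proof.** If $\eta=0$, take for $f$ the indicator of the upward closure of $A$. The case $\eta=1$ is trivial, so assume $0<\eta<1$.

Form $Z$ by choosing $Z_i=X_i$ or $Z_i=Y_i$ with independent fair coins. If $Z_i=*$ then $X_i=*$, and otherwise $Y_i=Z_i$. So, given $Z$, the randomness of $X$ and that of $Y$ lie in disjoint sets of positions, and $X,Y$ are independent. This remains true under the law $\nu$ obtained by conditioning on $\{X\in A,Y\in B\}$.

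Write $D(\cdot)$ and $D(\cdot\mid\cdot)$ for relative entropies of $\nu$ with respect to $\mathbb P$, and let $L=\ln(1/\eta)=D(X,Z,Y)$. Conditional independence gives
$$D(X,Z)+D(Z,Y)=L+D(Z)\ge L.\tag{3}$$

Recall that contraction tensorizes. Suppose the reference input $V$ has independent coordinates, and each coordinate channel multiplies relative entropy by at most $\beta$. By the chain rule and convexity, the output $V'$ satisfies
$$D(V')=\sum_iD(V'_i\mid V'_{<i})\le\sum_iD(V'_i\mid V_{<i})\le\beta\sum_iD(V_i\mid V_{<i})=\beta D(V).$$

Given $X$, the channel $Y_i\to Z_i$ outputs a constant with probability $1/2$. By convexity it has $\beta\le1/2$. Hence $D(Z\mid X)\le D(Y\mid X)/2\le L/2$.

Given $Y$, only the positions with $Y_i\ne*$ are random. There, $X_i=*$ has a reference probability $u\in[\varepsilon/e,\varepsilon]$, and the channel $X_i\to Z_i$ halves the probability of $*$. Let $\mathrm{kl}$ be the binary relative entropy. As functions of $v$, both $\mathrm{kl}(v/2\,\|\,u/2)$ and $\mathrm{kl}(v\,\|\,u)$ vanish with their first derivative at $u$. Their second derivatives have ratio $(1-v)/(2-v)$. By Taylor's formula, their quotient is a weighted mean of this ratio between $u$ and $v$. The quotient is therefore continuous and less than $1/2$ on $[\varepsilon/e,\varepsilon]\times[0,1]$. Write its maximum as $1/2-4\kappa$. Then $D(Z\mid Y)\le(1/2-4\kappa)L$.

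With (3), these bounds yield $D(X)+D(Y)\ge4\kappa L$. Suppose that $D(X)\ge2\kappa L$, the other case being identical. The density $\varphi$ of $X$ under $\nu$ is at most $e^L$, and $\ln\varphi$ has $\nu$-mean at least $2\kappa L$. So the set $\{\varphi\ge e^{\kappa L}\}$ has $\nu$-probability at least $\kappa$. By Markov's inequality, its $\mathbb P$-probability is at most $\eta^\kappa$.

Delete this set from $A$. This multiplies $\eta$ by at most $1-\kappa$. Repeat, deleting from $A$ or from $B$, until $\eta=0$, which happens since the sets are finite. The total deleted probability is at most $\eta^\kappa\sum_{j\ge0}(1-\kappa)^{j\kappa}$. □

### 3.3 Robust approximators

We first need a reverse hypercontractive inequality for monotone functions. The induction follows Borell's argument [17].

**Lemma 3** *Let $x\in\Sigma_*^n$, let $V\ge x$ be random with independent coordinates, and let $g\ge0$ be nonincreasing on $\Sigma_*^n$. Let $r\ge1$ and $0\le\mu\le1/(2r)$. Given $V$, denote by $\bar g(V)$ the mean of $g$ at the word obtained from $x$ by replacing each $x_i$ by $V_i$, independently with probability $\mu$. Then*
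$$\big(\mathbb E\,\bar g(V)^{-r}\big)^{-1/r}\ge\big(\mathbb E\,g(V)^r\big)^{1/r}.$$
*The same holds if $V\le x$ and $g$ is nondecreasing.*

**Proof.** By taking a limit, we may assume $g>0$. For $n=1$, normalize $g(x)=1$ and write $g(V)=1-u$, with $u\in[0,1]$. Then
$$\bar g(V)^{-r}=(1-\mu u)^{-r}\le(1-u/2)^{-1}\le1+u,\qquad g(V)^r\le1-u.$$
The product of the two expectations is at most $1$.

For $n>1$, fix $V_1$. The functional $(\mathbb E(\cdot)^{-r})^{-1/r}$ is concave on positive functions. Apply it in the coordinates $2,\dots,n$. By induction, the result is at least $(1-\mu)g_1(x_1)+\mu g_1(V_1)$, where $g_1(y)=(\mathbb E\,g(y,V_2,\dots,V_n)^r)^{1/r}$. The function $g_1$ has the same monotonicity as $g$, so the case $n=1$ applies to it. □

We now fix
$$r=120/\kappa,\qquad t_2=1/r,\qquad t_1=t_2/2.$$
The time $t_0<t_1$ will be chosen in lemma 6. Let $\gamma\in(0,1)$ be a parameter, and let $C_1$ be a sufficiently large constant depending on $\varepsilon$.

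**Definition 1** *A set $F$ of states is* robust *if the process can never enter $F$ from outside, and if $w=K_{t_0,t_2}\mathbf 1_F$ satisfies*
$$\mathbb E\big[w(\xi_{t_0})^{-60};\ \xi_{t_0}\in F\big]\le C_1\gamma^{-4}.\tag{4}$$

In words, the probability of staying in $F$ until time $t_2$ is rarely very small. For a monotone Boolean function $f$, put
$$F^-_f=\{\xi:f(\xi^-)=0\},\qquad F^+_f=\{\xi:f(\xi^+)=1\}.$$
Neither set can be entered from outside.

**Lemma 4** *For every monotone Boolean function $g$, there is a monotone Boolean function $f$ such that $F_f^-$ and $F_f^+$ are robust, and*
$$\mathrm{err}(f):=\mathbb P[g(X)=1,f(X)=0]+\mathbb P[g(Y)=0,f(Y)=1]\le\gamma^4.$$

**Proof.** Choose a monotone Boolean $f$ that minimizes
$$\mathbb Ef(Y)-\mathbb Ef(X)+\gamma^{-4}\,\mathrm{err}(f).$$
The difference of expectations always lies in $[0,1]$. Comparison with $g$ thus gives $\mathrm{err}(f)\le\gamma^4$.

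Let $S(x)=\mathbb P[f(Y)=0\mid X=x]$ and $W_\theta=\{x:f(x)=0,\ S(x)\le\theta\}$. Apply lemma 2 to $A=\{f=1\}\cup W_\theta$ and $B=\{f=0\}$, for which $\eta\le\theta$. It gives a function $f'$ with a separation error $\delta\le C\theta^\kappa$. We have $\mathrm{err}(f')\le\mathrm{err}(f)+\delta$ and
$$\mathbb Ef'(Y)-\mathbb Ef'(X)\le\mathbb Ef(Y)-\mathbb Ef(X)-\mathbb P[X\in W_\theta]+\delta.$$
By minimality, $\mathbb P[X\in W_\theta]\le2C\gamma^{-4}\theta^\kappa$ for every $\theta\ge0$. Integrating this tail bound,
$$\mathbb E\big[S(X)^{-\kappa/2};\ f(X)=0\big]\le C_1\gamma^{-4}.\tag{5}$$

Given $(X,Y)$, the word $\xi^-_{t_2}$ is obtained from $X$ by replacing each $X_i$ by $Y_i$ with probability $(1-e^{-(t_2-t_0)})/2\le1/(2r)$. Let $w=K_{t_0,t_2}\mathbf 1_{F_f^-}$. Lemma 3, applied to $1-f$ conditionally on $X$, gives $\mathbb E[w^{-r}\mid X]\le1/S(X)$ when $f(X)=0$. Since $60=r\kappa/2$, Jensen's inequality yields $\mathbb E[w^{-60}\mid X]\le S(X)^{-\kappa/2}$. With (5), this proves that $F_f^-$ is robust.

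For $F_f^+$, use $S(y)=\mathbb P[f(X)=1\mid Y=y]$ and $W_\theta=\{y:f(y)=1,\ S(y)\le\theta\}$. Take $A=\{f=1\}$ and $B=\{f=0\}\cup W_\theta$, and apply the second form of lemma 3 to $f$. □

## 4 Words with limited independence

We now also run the process from a $k$-wise uniform word, and write $\mathbb P^*,\mathbb E^*$ for this law. The transition operators are unchanged.

A function is a *polynomial of degree at most $m$* if it is a sum of functions, each depending on the data of at most $m$ positions. Polynomials of degree at most $k$ have the same mean under both laws. Hence
$$\mathbb E^*[P^2]=\|P\|_2^2\qquad\text{if }\deg P\le k/2.\tag{6}$$
This is the only property of $\mathbb P^*$ that we use. The idea that a little noise makes limited independence effective appears in [18], for product tests.

### 4.1 Two estimates

The first estimate is of the heat smoothing type studied in [19, 20]. It is proved in the appendix.

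**Lemma 5** *Let $(V_i,V'_i)$ be independent, identically distributed pairs of finite random variables. Assume that $\|\mathbb E[g(V'_1)\mid V_1]\|_2\le\rho\|g(V_1')\|_2$ for all centered $g$, where $\rho<1$. There is $b=b(\rho)>0$ such that, for every $h$ and $m$, some polynomial $P$ of degree at most $m$ satisfies*
$$\big\|\mathbb E[h(V')\mid V]-P(V)\big\|_{12}\le e^{-bm}\|h(V')\|_{12}.$$

The lemma applies to $K_{s,t}$ for $0\le s<t$, with $\rho$ independent of $q$. To see this at one position, consider first functions of the status alone. An open position can reach all three statuses, so $K_{s,t}$ preserves the $L^2$ norm only of constants. By compactness, it contracts by a factor $\rho<1$ those functions that are centered or that vanish on "lost."

A general centered function is the sum of its average over the symbol and of a remainder. The average is a centered function of the status. For each symbol, the remainder is a function of the status that vanishes on "lost." The two parts are orthogonal, before and after applying $K_{s,t}$, so the same $\rho$ works.

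For the second estimate, we condition on $\xi_0$ and denote the conditional $L^2$ norm by $|\cdot|_{\xi_0}$. Only the statuses of the initially open positions remain random. They are independent and take three values, whatever the alphabet. We call *conditional degree* the degree in these variables, and use the associated orthogonal decomposition [21, ch. 8].

Let $R$ act on functions of $(\xi_0,\xi_{t_0})$ by resampling each coordinate of $\xi_{t_0}$ with probability $1/2$, from its law given $\xi_0$. It multiplies the component of conditional degree $j$ by $2^{-j}$, so it is self-adjoint and invertible. For a function $H$ of $(\xi_0,\xi_{t_0})$ and functions $G_1,\dots,G_5$ of $\xi_{t_1}$, define
$$M(H;G_1,\dots,G_5)=\mathbb E\Big[H\cdot R^{-1}\Big(\prod_{l=1}^5K_{t_0,t_1}G_l\Big)\;\Big|\;\xi_0\Big].\tag{7}$$
The operators in (7) act position by position and fix constants. So if the six arguments are polynomials of degree at most $m$, then $M$ is a polynomial in $\xi_0$ of degree at most $6m$.

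**Lemma 6** *If $t_0>0$ is small enough in terms of $t_1$, then for every value of $\xi_0$,*
$$|M(H;G_1,\dots,G_5)|\le32\,|H|_{\xi_0}\prod_{l=1}^5|G_l|_{\xi_0}.\tag{8}$$

**Proof.** All norms and means in this proof are conditional on $\xi_0$. Write $K=K_{t_0,t_1}$, and consider one initially open position. For centered $g$, we have $\|Kg\|_{10}\le\delta\|g\|_2$, where $\delta\to0$ as $t_0\to0$. Indeed, for $\|g\|_2=1$ the function $Kg$ is uniformly bounded, its value at "open" tends to $0$, and the other two statuses have total probability at most $t_0$.

Let $K'=\mathbb E+4(K-\mathbb E)$. For a constant $a$ and a centered $g$ with $\|g\|_2=\sigma$,
$$\|K'(a+g)\|_{10}^{10}\le a^{10}+\sum_{j=2}^{10}\binom{10}{j}|a|^{10-j}(4\delta\sigma)^j\le a^{10}+\sigma^2(a^2+\sigma^2)^4\le(a^2+\sigma^2)^5$$
when $\delta$ is small. Thus $K'$ is a contraction from $L^2$ to $L^{10}$. So are its tensor powers, by Minkowski's inequality, as in the usual proof of hypercontractivity [21]. Applied to the component $G^{(j)}$ of conditional degree $j$, this gives
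$$\|KG^{(j)}\|_{10}\le4^{-j}\|G\|_2.$$

Expand the product in (7) into terms $\prod_lKG_l^{(j_l)}$. Such a term has conditional degree at most $J=\sum_lj_l$. By Hölder's inequality, its $L^2$ norm is at most $4^{-J}\prod_l\|G_l\|_2$. The operator $R^{-1}$ multiplies this norm by at most $2^J$. The sum of $2^{-J}$ over $j_1,\dots,j_5\ge0$ is $32$, and the Cauchy–Schwarz inequality concludes. □

We fix such a $t_0$. Lemma 5 also applies to the map $h(\xi_{t_0})\mapsto Rh$, with $V=(\xi_0,\xi_{t_0})$ and $V'$ the resampled state. Indeed, at one position $Rh=(h+K_{0,t_0}h)/2$, which contracts centered functions by $(1+\rho)/2$.

Let $b$ be an exponent of lemma 5 valid for this map, for $K_{0,t_0}$ and for $K_{t_1,t_2}$. It depends only on $\varepsilon$. Put
$$m=\lfloor k/12\rfloor,\qquad\gamma=e^{-bm/4}.\tag{9}$$
Theorem 1 is trivial for bounded $k$, so we assume that $m\ge1$ and that $\gamma$ is small in terms of $\varepsilon$.

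### 4.2 Leakage

For a function $h$ of $\xi_{t_0}$, let $\hat h$ be the orthogonal projection of $K_{0,t_0}h$, in $L^2(\mathbb P)$, on the polynomials in $\xi_0$ of degree at most $k/2$. For each such polynomial $P$, (6) gives
$$\big(\mathbb E^*(\hat h-P)^2\big)^{1/2}\le\|K_{0,t_0}h-P\|_2.\tag{10}$$

**Definition 2** *The* leakage *from a set $A$ of initial states to a set $F$ of states is*
$$\Lambda(A,F)=\max\big\{\mathbb E^*[\mathbf 1_A\,|\hat h|]\;:\;|h|\le\mathbf 1_F\big\}.$$

Leakage measures the probability of going from $A$ to $F$, as far as polynomials of low degree can see it.

**Lemma 7** *Write $\mathbb P(F)$ for $\mathbb P[\xi_{t_0}\in F]$, and $\mathbb P^*(A)$ for $\mathbb P^*[\xi_0\in A]$.*

1. *$\Lambda$ is nondecreasing and subadditive in each argument, and $\Lambda(A,F)\le\mathbb P(F)^{1/2}$.*
2. *$\mathbb P^*(A)\le1-\mathbb P(F)+2\Lambda(A,F)$.*
3. *If $A$ depends on a single position, and $\xi_0\in A$ implies $\xi_{t_0}\notin F$, then $\Lambda(A,F)\le\gamma^2$.*

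**Proof.** The first point follows from the linearity of $h\mapsto\hat h$, and from (10) with $P=0$.

For the second, write $1=\widehat{\mathbf 1_F}+\widehat{\mathbf 1_{F^c}}$ and integrate over $A$. By the Cauchy–Schwarz inequality and (10),
$$\mathbb P^*(A)\le\Lambda(A,F)+\sqrt{\mathbb P^*(A)\,\mathbb P(F^c)}\le\Lambda(A,F)+\tfrac12\big(\mathbb P^*(A)+\mathbb P(F^c)\big).$$

For the third, let $|h|\le\mathbf 1_F$. Lemma 5 gives $P$ of degree at most $m$ with $\|K_{0,t_0}h-P\|_2\le\gamma^4$. Since $K_{0,t_0}h$ vanishes on $A$, we have $\|\mathbf 1_AP\|_2\le\gamma^4$. The polynomial $\mathbf 1_AP$ has degree at most $m+1\le k/2$. By (6) and (10), $\mathbb E^*[\mathbf 1_A|\hat h|]\le2\gamma^4\le\gamma^2$. □

These properties already bound the size of monotone formulas, in the manner of spectral arguments such as [22]. They do not suffice for circuits, where leakage can double at each level.

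### 4.3 Restoring a small leakage

**Lemma 8** *Let $F$ be robust and $\Lambda(A,F)\le3\gamma^2$. There is $A'\subseteq A$ such that*
$$\mathbb P^*(A\setminus A')\le4\gamma,\qquad\Lambda(A',F)\le\gamma^2.$$

The proof removes from $A$ the states where one particular polynomial is large. On the remaining states, every $\hat h$ is controlled by a power of that polynomial.

**Proof.** Let $G=K_{t_1,t_2}\mathbf 1_F$ and $w=K_{t_0,t_1}G$. By lemma 5, there is a polynomial $\tilde G$ of degree at most $m$ with $\|G-\tilde G\|_{12}\le\gamma^4$. Put
$$Q=|\tilde G|_{\xi_0}^2=K_{0,t_1}(\tilde G^2).$$
This is a nonnegative polynomial in $\xi_0$ of degree at most $2m$.

Since $F$ cannot be entered from outside, the function $h_0=K_{t_0,t_1}(G^2)$ satisfies $0\le h_0\le w\le\mathbf 1_F$. Moreover,
$$\|K_{0,t_0}h_0-Q\|_2\le\|G^2-\tilde G^2\|_2\le3\gamma^4.$$
By (10), $\mathbb E^*[\mathbf 1_AQ]\le3\gamma^2+3\gamma^4\le4\gamma^2$. Define $A'=A\cap\{Q\le\gamma\}$. Markov's inequality gives $\mathbb P^*(A\setminus A')\le4\gamma$.

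Now let $|h|\le\mathbf 1_F$. By (4), $w$ is positive on $F$. Set $h'=h/w^5$ on $F$, and $h'=0$ elsewhere. Again by (4),
$$\|h'\|_{12}\le C\gamma^{-1/3}.\tag{11}$$
Put $H=Rh'$. Since $R$ is self-adjoint conditionally on $\xi_0$,
$$K_{0,t_0}h=\mathbb E[h'w^5\mid\xi_0]=M(H;G,G,G,G,G).$$
Lemma 5 gives a polynomial $\tilde H$ in $(\xi_0,\xi_{t_0})$, of degree at most $m$, with $\|H-\tilde H\|_{12}\le\gamma^4\|h'\|_{12}$. Let
$$P=M(\tilde H;\tilde G,\tilde G,\tilde G,\tilde G,\tilde G),$$
a polynomial of degree at most $6m\le k/2$.

Replace the six arguments of $M$ one at a time. By (8) and the inequalities of Hölder and Jensen, the $L^2$ norm of $M$ is at most $32$ times the product of the $L^{12}$ norms of its arguments. These norms are at most $2\|h'\|_{12}$ for $H,\tilde H$, and at most $2$ for $G,\tilde G$. Therefore
$$\|K_{0,t_0}h-P\|_2\le C\gamma^4\|h'\|_{12}.\tag{12}$$

Inequality (8) holds for every value of $\xi_0$, so we may also use it under $\mathbb P^*$. On $A'$ it gives $|P|\le32\gamma^{5/2}|\tilde H|_{\xi_0}$. By (6), $\mathbb E^*|\tilde H|_{\xi_0}\le\|\tilde H\|_2\le2\|h'\|_{12}$. Combining this with (10), (11) and (12),
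$$\mathbb E^*[\mathbf 1_{A'}|\hat h|]\le C(\gamma^{5/2}+\gamma^4)\,\gamma^{-1/3}\le C\gamma^{13/6}.$$
This is at most $\gamma^2$ for small $\gamma$. The set $A'$ does not depend on $h$, so the lemma follows. □

### 4.4 Proof of theorem 1

Let $\mathbb P^-,\Lambda^-$ denote the law $\mathbb P^*$ and the leakage when the process starts from the word $U$ of the theorem. Define $\mathbb P^+,\Lambda^+$ in the same way from $U'$. To each node $v$ of $\Gamma$, in topological order, we attach a monotone function $f_v$ and two sets $A_v^-,A_v^+$ of initial states, such that
$$\Lambda^-(A_v^-,F^-_{f_v})\le\gamma^2,\qquad\Lambda^+(A_v^+,F^+_{f_v})\le\gamma^2.\tag{13}$$

At an input node, $f_v$ is the input function, $A^-_v=\{f_v(\xi_0^-)=1\}$ and $A^+_v=\{f_v(\xi_0^+)=0\}$. Point 3 of lemma 7 gives (13).

At an AND gate $v$ with children $u,u'$, put
$$g=\min(f_u,f_{u'}),\qquad A^-=A^-_u\cap A^-_{u'},\qquad A^+=A^+_u\cup A^+_{u'}.$$
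Then $F^-_g=F^-_{f_u}\cup F^-_{f_{u'}}$ and $F^+_g=F^+_{f_u}\cap F^+_{f_{u'}}$. At an OR gate, take the maximum and exchange unions and intersections. In both cases, point 1 of lemma 7 gives $\Lambda^\pm(A^\pm,F^\pm_g)\le2\gamma^2$.

Let $f_v$ be the approximator of $g$ given by lemma 4. Each set $F^\pm_{f_v}\setminus F^\pm_g$ has $\mathbb P$-probability at most $\gamma^4$. By point 1 again, $\Lambda^\pm(A^\pm,F^\pm_{f_v})\le3\gamma^2$. Lemma 8 now provides subsets $A_v^\pm\subseteq A^\pm$ that satisfy (13), and discards a probability of at most $4\gamma$ on each side.

Let $\Gamma_v$ be the function computed at $v$. By induction, a state with $\Gamma_v(\xi_0^-)=1$ belongs to $A_v^-$, unless it was discarded on the lower side at some node. Likewise, a state with $\Gamma_v(\xi_0^+)=0$ belongs to $A_v^+$, unless it was discarded on the upper side. Let $f$ be the function attached to the output. Point 2 of lemma 7 gives
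$$\begin{aligned}\mathbb P^-[\Gamma(\xi_0^-)=1]&\le\mathbb P[f(X)=1]+2\gamma^2+4\gamma|\Gamma|,\\ \mathbb P^+[\Gamma(\xi_0^+)=0]&\le\mathbb P[f(Y)=0]+2\gamma^2+4\gamma|\Gamma|.\end{aligned}$$

Since $X\le Y$, the two events on the right are disjoint. The two left sides therefore sum to at most $1+12\gamma|\Gamma|$. Finally, $\xi_0^-$ has the law of $U^\varepsilon$ under $\mathbb P^-$, and $\xi_0^+$ has the law of $U'$ under $\mathbb P^+$. With (9), this is (2). □

## 5 Conclusion

The turbo algorithm for constraint systems is sound and monotone, which explains its good convergence properties. We have shown that the same two properties limit what it can infer. Under independent erasures, a word with no dependency among fewer than $d$ symbols requires a model of size exponential in $d$, and neither hidden variables nor nonlinear constraints avoid this cost.

The bound also concerns the distributed dynamic systems that motivated [1]. Take $K$ registers over $\mathbb F_q$ with independent uniform initial contents, and let $\alpha$ be a primitive element. At each step, register $j$ is multiplied by $\alpha^j$, for $0\le j<K$, and a sensor reports the sum of the registers. For $K<n<q$, the first $n$ reports form a Reed–Solomon codeword. If reports are lost independently with a fixed probability, a turbo estimator working on sets of states needs size $\exp(\Omega(K))$ to recover one of them with probability $1/2$.

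The result counts local states, so it does not cover components stored implicitly, such as a large linear constraint handled by Gaussian elimination. Nor does it cover models chosen after the erasures are seen, or decisions based on the weights of messages. We have not tried to optimize the dependence of $c$ on $\varepsilon$.

## A Polynomial approximation of conditional expectations

**Proof of lemma 5.** We may assume $\rho>0$. Let $K_i$ be the conditional expectation operator at position $i$, and $E_i$ the expectation at that position. For complex $z$, put
$$K(z)=\bigotimes_i\big(E_i+z(K_i-E_i)\big).$$
Then $K(1)h=\mathbb E[h(V')\mid V]$, and the coefficient of $z^j$ in $K(z)h$ is a polynomial of degree at most $j$.

For $z\in[0,1]$, the operator $K(z)$ is Markov, hence a contraction of $L^\infty$. For $|z|\le1/\rho$, each factor is a contraction of $L^2$, since it maps constants and centered functions to orthogonal subspaces. Their tensor product is then a contraction of $L^2$ too.

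Set $z=(1+\cos\zeta)/2$ on the strip $0\le\operatorname{Im}\zeta\le y_0$, where $(1+\cosh y_0)/2=1/\rho$. We obtain a bounded analytic family of operators. It contracts $L^\infty$ on the lower edge of the strip, and $L^2$ on the upper edge. By Stein's interpolation theorem [23], such a family contracts $L^p$ on the line $\operatorname{Im}\zeta=2y_0/p$, for $2\le p<\infty$. For $p=12$, this line corresponds to an ellipse surrounding $[0,1]$. By the maximum principle, $K(z)$ contracts $L^{12}$ on the whole interior $\mathcal E$ of this ellipse.

Consider the class of $K(z)h$ in the quotient of $L^{12}$ by the polynomials of degree at most $m$. It is a holomorphic function on $\mathcal E$, bounded by $\|h\|_{12}$, with a zero of order at least $m+1$ at the origin. Let $\phi$ map $\mathcal E$ conformally onto the unit disc, with $\phi(0)=0$. By the Schwarz lemma, the quotient norm at $z=1$ is at most $|\phi(1)|^{m+1}\|h\|_{12}$. We take $e^{-b}=|\phi(1)|$, which depends only on $\rho$. For real $h$, we keep the real part of the approximating polynomial. □
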